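\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{assum}[lemma]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algo}[lemma]{Algorithm}{\bfseries}{\itshape}
\spnewtheorem{mytheorem}[lemma]{Theorem}{\bfseries}{\itshape}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Bellman Error Critics and Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask what an actor learns from a critic that minimizes the squared temporal difference, as in the adaptive basis algorithm ABBE of Di Castro and Mannor. On reversible chains this critic estimates half the immediate reward, and adapting its basis can replace a nearly optimal policy by a nearly worthless one. On deterministic problems, with a complete basis and a natural gradient actor, the same critic performs simulated annealing. We find the critical step size of the actor and the exact exponent of the probability of failure. The critic is learned from the agent's own trajectory, and no uniform mixing is assumed.
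\end{abstract}

\section{Introduction}
An Actor-Critic (AC) algorithm solves a Markov Decision Process (MDP) by two coupled iterations. The critic fits a value function, and the actor improves the policy using the critic's temporal difference (TD) signal $d$. Di Castro and Mannor \cite{DM} added a third and slowest iteration that adapts the critic's basis. In one of their algorithms, Adaptive Basis for Bellman Error (ABBE), both the weights and the basis descend the gradient of $\E[d^2]$. This is ordinary stochastic gradient descent, which makes it attractive for nonlinear bases.

It is well known that the minimizer of $\E[d^2]$ is in general not the value function \cite{Baird}, \cite[Sect.~11.5]{SB}. The bias is present even in a deterministic environment, because the actor randomizes. In an AC algorithm, however, the critic matters only through the policy it produces. We therefore ask: \emph{what reward does an agent collect when it listens to this critic?}

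Our first answer is that the critic is myopic. On a reversible chain its target is half the immediate reward, and basis adaptation serves only to fit that target. We give a five state problem in which ABBE ends with average reward close to $1$ if its basis is frozen, and close to $0$ if its basis adapts.

Our main result is that this critic can nevertheless lead to the global optimum. Take a deterministic MDP, a complete basis, and a natural gradient actor with step sizes $c/n$ for $n\ge n_0$. The algorithm then performs simulated annealing, and the sum of the actor's step sizes is the inverse temperature. The energy landscape is the \emph{max-balancing} of the rewards, which gives each state a height $H(x)$ and a depth $D(x)$. If the optimal cycle is unique, the probability that the agent fails to collect the optimal average reward is
\begin{equation}\label{eq:beta}
n_0^{-\beta(c)+o(1)},\qquad \beta(c)\triangleq\min_{x:\;cD(x)>1}\ \frac{cH(x)}{cD(x)-1}.
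\end{equation}
Below the critical value $c=1/\max_xD(x)$ this probability is exponentially small in a power of $n_0$, and with an exact critic it is zero.

The usual argument for multiple time scales does not give this result. Some states are visited so rarely that the critic's step sizes there have a finite sum, so the critic is not faster than the actor at those states. We show that it stays accurate anyway. The key fact is that the Poisson equation for its noise has a solution bounded uniformly over all policies, however slowly they mix.

Two lines of work are close to this one. The first is relative entropy policy search \cite{REPS}. Belousov and Peters \cite{BP} showed that its small step limit pairs a squared residual critic with an advantage weighted actor. M\"uller et al.\ \cite{MCM} proved exponential convergence of the stationary reward along the corresponding flow, the entropic central path. For graphs, Altschuler and Parrilo \cite{AP} identified entropic regularization with matrix balancing. Our identity \eqref{eq:gibbs} is a form of these facts, and we do not claim it as new. These results concern the stationary reward of the current policy, and passing to the collected reward is usually done by assuming uniform mixing, as in \cite{DGS}. Here the two quantities differ: the first can tend to the optimum while the agent is trapped forever.

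The second line is simulated annealing, where critical depths are due to Hajek \cite{Hajek} and convergence exponents involving ratios of heights to depths to Catoni \cite{Catoni}; see \cite{Tsitsiklis} for nonreversible chains. In those works the landscape is given. Here it is produced by a critic that learns from the trajectory being annealed. To our knowledge, neither the threshold nor the exponent was known for such an algorithm.

Section \ref{sec:pre} fixes notation and quotes two classical results. Section \ref{sec:main} identifies the critic's target and defines the algorithm and its landscape. The theorems are stated and proved in Section \ref{sec:analysis}. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:pre}
This section describes the model, recalls ABBE, and states the results on graphs that the proofs need.

\subsection{The Framework}
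The state set $X$ is finite, with $N=|X|\ge2$. A policy $\mu$ induces an irreducible chain with transition matrix $P$ and stationary distribution $\pi$. For a stationary transition $x\to y$ with reward $g$, let $\eta=\E[g]$, and for functions $f,f',v$ on $X$ let
\[
\Delta f=f(y)-f(x),\qquad d_v=g-\eta+\Delta v,\qquad \cE(f,f')=\E[\Delta f\,\Delta f'].
\]
Since $\E[\Delta f]=0$, replacing $\eta$ by another constant does not change the minimizer of $\E[d_v^2]$. We write $\|\cdot\|$ for the maximum norm and $\cF_n$ for the history up to the arrival at the state $x_n$.

A \emph{deterministic MDP} is a strongly connected directed graph, possibly with loops and parallel edges. Each state-action pair is an edge $e$ from $x(e)$ to $y(e)$ with reward $g(e)$. Put
\[
q(e)=\pi(x(e))\mu(e),\qquad b(e)=\mathbf 1_{y(e)}-\mathbf 1_{x(e)}\in\mathbb R^X ,
\]
so that $\Delta f(e)=b(e)^\top f$. Stationarity says that $q$ is a \emph{circulation}, i.e., $\sum_eq(e)b(e)=0$. The optimal average reward $\eta^*$ is the largest mean reward of a cycle.

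\subsection{The Bellman Error Algorithm}
In \cite{DM} the critic is $\phi(x,s)^\top r$, with weights $r$ and basis parameter $s$, and the policy is $\mu_\theta$. Let $\Delta\phi_n=\phi(x_{n+1},s_n)-\phi(x_n,s_n)$, $d_n=g_n-\eta_n+\Delta\phi_n^\top r_n$, and $\psi_n=\nabla_\theta\log\mu_{\theta_n}(u_n|x_n)$.

\begin{algo}\label{alg:abbe} ABBE \cite{DM}.
\begin{align*}
\eta_{n+1}&=\eta_n+\alpha^{(3)}_n(g_n-\eta_n), &
r_{n+1}&=r_n-\alpha^{(3)}_nd_n\Delta\phi_n,\\
\theta_{n+1}&=\Pi\big[\theta_n+\alpha^{(2)}_n\psi_nd_n\big], &
s_{n+1}&=\Pi\big[s_n-\alpha^{(1)}_nd_n\nabla_s(\Delta\phi_n^\top r_n)\big].
\end{align*}
Here $\Pi$ projects onto the relevant constraint set. Each step size sequence is square summable but not summable, and $\alpha^{(i)}_n/\alpha^{(i+1)}_n\to0$. We take the sequences to be nonincreasing.
\end{algo}

\subsection{Forests and Max-Balancing}
The first result follows from the forest formulas in \cite[Ch.~6, \S3]{FW}.

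\begin{mytheorem}\label{thm:forest}
Fix a strongly connected graph, and let $\mu>0$. Stationary probabilities, expected hitting times of a set, and probabilities of first entering a set through a given edge are ratios of polynomials in $(\mu(e))_e$ with nonnegative coefficients and degree at most $N$.
\end{mytheorem}
The second is due to Schneider and Schneider \cite{SS}.

\begin{mytheorem}\label{thm:balance}
In a deterministic MDP there is a unique $\bar v$ with $\sum_x\bar v(x)=0$ such that, for every nonempty $S\subsetneq X$, the maximum of $g+\Delta\bar v$ over the edges leaving $S$ equals its maximum over the edges entering $S$.
\end{mytheorem}

\section{Main Results}\label{sec:main}
We first compute what the critic estimates. We then pair it with a natural gradient actor and describe the landscape on which the pair moves.

\subsection{The Target of the Critic}
\begin{lemma}\label{lem:myopic}
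Suppose that the chain is reversible and that the reward $g(x)$ depends only on the state. Then, for all $v$ and $f$,
\[
\E[d_v\,\Delta f]=\cE(v-g/2,f),\qquad
\E[d_v^2]=\E[d_{g/2}^2]+\cE(v-g/2,\,v-g/2).
\]
Moreover, $v=g/2$ minimizes $\E\big[\ell\big(\sum_{i<k}d_v(x_i,x_{i+1})\big)\big]$ for every convex $\ell$ and every $k\ge1$.
\end{lemma}
\begin{proof}
With $w=v-g/2$ we have $d_v=\frac12(g(x)+g(y))-\eta+\Delta w$. Time reversal preserves $d_{g/2}$ and changes the sign of $\Delta f$, so the two are orthogonal. This gives both identities. The $k$ step sum is $A+B$, where $A$ is its value at $v=g/2$ and $B=w(x_k)-w(x_0)$. By reversal, $A+B$ and $A-B$ have the same law. Convexity gives $\E\ell(A+B)\ge\E\ell(A)$. \qed
\end{proof}
Ollivier \cite{Ollivier} showed that on reversible chains TD learning descends the Dirichlet distance to the value function. ABBE descends the same distance to $g/2$. Neither longer returns nor another convex loss remove this minimizer.

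\subsection{A Natural Gradient Actor}
Consider a deterministic MDP, a complete basis $\phi(x)=\mathbf 1_x$, and a softmax policy with one parameter per edge. Regard $d_r$ as a vector indexed by the edges. The mean actor update of ABBE is $\E[\psi d_r]=\E[\psi\psi^\top]d_r$, so its natural gradient version \cite{Kakade} adds a multiple of $d_r$ to $\theta$. Terms that depend only on $x(e)$ cancel in the softmax. Starting from a policy $\mu_0>0$, all policies therefore have the form
\[
\mu_{t,\nu}(e)\ \propto\ \mu_0(e)\exp\big(t\,g(e)+\nu(y(e))\big),\qquad t\ge0,\ \nu\in\mathbb R^X,
\]
normalized over the edges leaving $x(e)$.

\begin{algo}\label{alg:nbe} Natural actor with Bellman Error critic (NBE). Fix $c>0$ and $\frac12<a<1$, and let $\alpha_n=n^{-a}$. Start at time $n_0\ge4$ from any state, with $t,\nu,r$ equal to zero and $\eta_{n_0}\in[\min g,\max g]$. At time $n$ follow an edge $e_n$ drawn from $\mu_{t_n,\nu_n}$, write $b_n=b(e_n)$, and set
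\begin{align*}
\eta_{n+1}&=\eta_n+\alpha_n(g(e_n)-\eta_n), &
r_{n+1}&=r_n-\alpha_n\big(g(e_n)-\eta_n+b_n^\top r_n\big)b_n,\\
t_{n+1}&=t_n+c/n, & \nu_{n+1}&=\nu_n+(c/n)\,r_n .
\end{align*}
\end{algo}
The critic is that of ABBE. To act, the agent needs the reward and the successor of each action at its current state. Note that $t_n=c\log(n/n_0)+O(1)$.

Let $v(t,\nu)$ be the minimizer of $\E[d_v^2]$ under $\mu_{t,\nu}$ whose entries sum to zero. It is determined by the normal equations
\begin{equation}\label{eq:normal}
\sum_eq(e)\,d_v(e)\,b(e)=0 .
\end{equation}
Write $v_n=v(t_n,\nu_n)$. The \emph{exact critic} is the variant of NBE with $r_n=v_n$.

\subsection{Heights and Depths}
With $\bar v$ from Theorem \ref{thm:balance}, define the \emph{heights} of edges and of states by
\[
H(e)=\eta^*-g(e)-\Delta\bar v(e),\qquad H(x)=\min_{e:\,x(e)=x}H(e).
\]
Every edge $e$ lies on a cycle with no edge higher than $e$. Otherwise, the states reachable from $y(e)$ through edges of height at most $H(e)$ would form a set that $e$ enters and that only higher edges leave, contradicting Theorem \ref{thm:balance}. Thus reachability below a given height is a symmetric relation.

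The mean height of a cycle is $\eta^*$ minus its mean reward. Applying this to a cycle of lowest edges and to an optimal cycle gives $\min_eH(e)=0$. Hence $X_0=\{x:H(x)=0\}$ is the set of states on optimal cycles.

\begin{assum}\label{as:conn}
Any two states of $X_0$ are joined by a path of edges of height zero.
\end{assum}
This holds, in particular, if the optimal cycle is unique. Fix $o\in X_0$. Let $h(x)$ be the least $h\ge0$ such that $o$ is reachable from $x$ through edges of height at most $h$. The \emph{depths} are
\[
D(x)=h(x)-H(x)\ge0,\qquad D^*=\max_xD(x).
\]
We denote by $\gamma$ the smallest gap between two distinct edge heights, with $\gamma=1$ if all heights vanish.

\section{Analysis}\label{sec:analysis}
We treat NBE first, and return to ABBE in Section \ref{sec:abbe}.

\subsection{Convergence of NBE}
Say that a run \emph{fails} unless $\frac1n\sum_{k=n_0}^{n}g(e_k)\to\eta^*$. Let $p(n_0)$ be the probability of failure.

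\begin{mytheorem}\label{thm:main}
Run Algorithm \ref{alg:nbe} on a deterministic MDP that satisfies Assumption \ref{as:conn}. There are $C,\lambda>0$ such that the following hold.
\begin{enumerate}
\item The stationary average reward of $\mu_{t_n,\nu_n}$ tends to $\eta^*$ with probability at least $1-C\exp(-\lambda n_0^{2a-1})$.
\item If $cD^*<1$, then $p(n_0)\le C\exp(-\lambda n_0^{2a-1})$. With the exact critic, $p(n_0)=0$ for all large $n_0$.
\item With either critic, and with $\beta(c)$ as in \eqref{eq:beta} and $\min\emptyset=\infty$,
\[
\lim_{n_0\to\infty}\frac{\log p(n_0)}{\log n_0}=-\beta(c).
\]
In particular, the limit is finite if and only if $cD^*>1$.
\end{enumerate}
\end{mytheorem}
The proof has three parts: the mean dynamics, the accuracy of the critic, and the motion of the agent. Below, $C$ and $\lambda$ are positive constants that may change from line to line and never depend on the time or on $n_0$.

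\subsection{The Mean Dynamics}
\begin{lemma}\label{lem:lip}
The logarithm of each nonzero quantity in Theorem \ref{thm:forest} is globally Lipschitz in $(t,\nu)$. The function $v(t,\nu)$ is bounded and globally Lipschitz.
\end{lemma}
\begin{proof}
The first claim holds because $\log\mu_{t,\nu}(e)$ is globally Lipschitz. For each spanning tree of the underlying undirected graph, solve $g+\Delta v=0$ on its edges, with $\sum_xv(x)=0$. By Cramer's rule and the Cauchy--Binet formula, $v(t,\nu)$ is the average of these finitely many solutions, with weights proportional to the product of $q(e)$ over the tree (see \cite{BT}). The logarithms of these products are Lipschitz, and the second claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $\dot\nu^\circ=v(t,\nu^\circ)$ with $\nu^\circ(0)=0$, and let $q_t$ be the stationary edge distribution of $\mu_{t,\nu^\circ(t)}$. Then $\|\nu^\circ(t)-t\bar v\|$ and $|\log q_t(e)+tH(e)|$ are bounded over $t\ge0$.
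\end{lemma}
\begin{proof}
Let $d=d_v$ for $v=v(t,\nu^\circ)$, and let $\bar d(x)=\E[d\,|\,x]$. Then $\frac{\rm d}{{\rm d}t}\log\mu(e)=d(e)-\bar d(x(e))$. Hence
\[
\dot q(e)=q(e)d(e)+q(e)k(x(e)),\qquad k=\tfrac{\rm d}{{\rm d}t}\log\pi-\bar d .
\]
Both $\dot q$ and $qd$ are circulations of total mass zero, the latter by \eqref{eq:normal}. So $\pi k$ is an invariant signed measure of mass zero, and irreducibility gives $k=0$. Integrating $\dot q=qd$, with $\xi=\nu^\circ-t\bar v$, we obtain
\begin{equation}\label{eq:gibbs}
q_t(e)=Z_t^{-1}\,q_0(e)\exp\big(-tH(e)+\Delta\xi(e)\big),
\end{equation}
where $Z_t$ is a normalizing constant.

Order the states by $\xi$. Let $\ell$ be the gap between two consecutive values, and let $S$ be the set of states below the gap. The lowest edge leaving $S$ and the lowest edge entering $S$ have the same height $h$. The flows out of and into $S$ are equal, so $(\min_eq_0(e))\,e^{-th+\ell}\le e^{-th-\ell}$. This bounds every gap, and hence $\xi$, whose entries sum to zero. Since $\min H=0$, $\log Z_t$ is bounded too. \qed
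\end{proof}

Thus, up to bounded factors, $q_t$ is the Gibbs distribution with energy $H$ at inverse temperature $t$. We need this in a neighborhood of the path. For $\delta>0$, call $(t,\nu)$ \emph{cold} if
\[
\delta t\ge1\qquad\text{and}\qquad\|\nu-t\bar v\|\le\delta t .
\]
We write $\Gamma=e^{C_0\delta t}$, where $C_0$ depends only on the MDP and $\mu_0$ and may be enlarged finitely many times.

\begin{lemma}\label{lem:cold}
If $(t,\nu)$ is cold, then $q(e)e^{tH(e)}$ and $\pi(x)e^{tH(x)}$ lie in $[\Gamma^{-1},\Gamma]$, and $\|v(t,\nu)-\bar v\|\le\Gamma e^{-\gamma t}$.
\end{lemma}
\begin{proof}
The bounds on $q$ and $\pi$ follow from Lemmas \ref{lem:lip} and \ref{lem:path}. Let $L=\sum_eq(e)b(e)b(e)^\top$, and let $0=h_0<h_1<\dots$ be the distinct heights. Since $q$ is a circulation, \eqref{eq:normal} reads
\[
L(v-\bar v)=\sum_eq(e)H(e)b(e)=\sum_{i\ge1}(h_i-h_{i-1})\sigma_i,
\]
where
\[
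\sigma_i=\sum_{H(e)\ge h_i}q(e)b(e)=-\sum_{H(e)<h_i}q(e)b(e).
\]
The first expression gives $\|\sigma_i\|_1\le\Gamma e^{-th_i}$. The second shows that $\sigma_i$ sums to zero on each component of the graph of edges lower than $h_i$. Hence $\sigma_i$ is a combination of the vectors $b(e)$ of a spanning forest of that graph, with coefficients at most $\|\sigma_i\|_1$ in absolute value.

For a forest edge $e$, the solution of $Lf=b(e)$ is the voltage of a unit current between the ends of $e$, in the network with conductances $q$. Its oscillation is the effective resistance, which is at most $1/q(e)\le\Gamma e^{th_{i-1}}$. Summing over the forest and over $i$ proves the claim. \qed
\end{proof}

\subsection{Accuracy of the Critic}
We begin with a bound that holds along every sequence of edges. It is a quantitative version, for graphs, of the boundedness of iterated projections onto finitely many affine subspaces \cite{Meshulam}.

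\begin{lemma}\label{lem:stable}
Let $w_{n+1}=w_n-\alpha_n(b_n^\top w_n-\epsilon_n)b_n$, with $0\le\alpha_n\le\frac12$ and $|\epsilon_n|\le\epsilon$. If the initial vector sums to zero and has norm at most $\epsilon$, then $\|w_n\|\le N\epsilon$ for all $n$.
\end{lemma}
\begin{proof}
Let $w(S)=\sum_{x\in S}w(x)$ and $\kappa(k)=k(N-k)$. The inequalities $w(S)\le\epsilon\kappa(|S|)$, $S\subseteq X$, hold initially. We show that a step preserves them. By convexity we may take $\alpha_n=\frac12$. Only sets containing exactly one end of $e_n$ are affected. For such a set, of size $k$, let $S^-$ omit both ends and let $S^+$ include both. The new value of $w(S)$ is at most
\[
\tfrac12\big(w(S^-)+w(S^+)+\epsilon\big)\le\tfrac\epsilon2\big(\kappa(k-1)+\kappa(k+1)+1\big)\le\epsilon\kappa(k).
\]
Singletons and their complements now give the bound. \qed
\end{proof}
Taking $\epsilon_n=\eta_n-g(e_n)$ shows that $r_n$ is bounded. Therefore $(t_n,\nu_n)$ changes by $O(1/n)$ in each step. Next, write the critic's update as
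\begin{equation}\label{eq:critic}
r_{n+1}=r_n-\alpha_nb_nb_n^\top(r_n-v_n)-(M_{n+1}-M_n),
\end{equation}
where $M_n=\sum_{k=n_0}^{n-1}\alpha_k\hat d_k(e_k)b_k$ and $\hat d_k=g-\eta_k+\Delta v_k$. The noise $M_n$ can be controlled without any mixing.

\begin{lemma}\label{lem:noise}
For every $\epsilon>0$ there are $C,\lambda>0$ such that
\[
\Pr\Big(\sup_n\|M_n\|>\epsilon\Big)\le C\exp(-\lambda n_0^{2a-1}).
\]
\end{lemma}
\begin{proof}
Fix a coordinate $z$ and put $G_n(e)=\hat d_n(e)b(e)_z$. Consider the chain with the policy frozen at time $n$. For $x\ne z$, let $F_n(x)$ be the expected value of $\hat d_n$ on the edge through which this chain, started at $x$, first enters $z$. Let $F_n(z)=0$. We claim that
\begin{equation}\label{eq:poisson}
\sum_{e:\,x(e)=x}\mu_{t_n,\nu_n}(e)\big[G_n(e)+F_n(y(e))\big]=F_n(x)\qquad\text{for all }x.
\end{equation}
For $x\ne z$ this follows by conditioning on the first step. The two sides have the same mean under $\pi$, by \eqref{eq:normal}, so they also agree at $z$.

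By Lemma \ref{lem:lip}, $\|F_n\|\le\max_e|\hat d_n(e)|\le C$ and $\|F_{n+1}-F_n\|\le C\alpha_n$. By \eqref{eq:poisson}, $G_n(e_n)$ is a bounded martingale difference plus $F_n(x_n)-F_n(x_{n+1})$. Summation by parts bounds the total contribution of the latter terms to $M_n$ by $C(\alpha_{n_0}+\sum_{k\ge n_0}\alpha_k^2)$, which tends to zero with $1/n_0$. The maximal Azuma inequality applies to the martingale, with $\sum_{k\ge n_0}\alpha_k^2\le Cn_0^{1-2a}$. \qed
\end{proof}

\begin{lemma}\label{lem:track}
For every small $\delta>0$ there is $T\ge1/\delta$ with the following property. Let $n_1$ be the first $n$ with $t_n\ge T$. With probability at least $1-C\exp(-\lambda n_0^{2a-1})$, for all $n\ge n_1$ the pair $(t_n,\nu_n)$ is cold and $\|r_n-\bar v\|\le\delta$. With the exact critic this holds surely for large $n_0$.
\end{lemma}
\begin{proof}
Take $\delta$ with $C_0\delta\le\gamma/2$, and put $\delta'=\delta/(16N)$. Choose $T$ such that $e^{-\gamma T/2}\le\delta'$ and $\delta T\ge1+\sup_t\|\nu^\circ(t)-t\bar v\|$. By Lemma \ref{lem:cold}, $\|v_n-\bar v\|\le\delta'$ at every cold time $n\ge n_1$.

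\noindent\textbf{Up to time $n_1$.} While $t_n\le T+1$, we have $n\le Cn_0$ and all edge probabilities are bounded below. Divide time into blocks of $N^2$ steps, and group the blocks into rounds of $\lceil n_0^a\rceil$ blocks. Given the past, a block visits all states with probability bounded below. By Azuma's inequality, outside an event of probability $Cn_0\exp(-\lambda n_0^a)$, a fixed fraction of the blocks do so in every round that begins before $n_1$.

The matrices $I-\alpha_nb_nb_n^\top$ are Euclidean contractions. Their product over a block is $I-\sum\alpha_nb_nb_n^\top+O(n_0^{-2a})$. If the block visits all states, then $\sum b_nb_n^\top$ is the Laplacian of a connected graph, so the product has norm at most $1-\lambda n_0^{-a}$ on zero sum vectors. The product over a round thus has norm at most $1-\lambda$ on these vectors.

Suppose also that $\sup_n\|M_n\|\le\epsilon$. By \eqref{eq:critic}, the zero sum vector $z_n=r_n-v_n+M_n$ satisfies
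\[
z_{n+1}=(I-\alpha_nb_nb_n^\top)z_n+\alpha_nb_nb_n^\top M_n-(v_{n+1}-v_n).
\]
The norms of the last two terms add up to $O(\epsilon+n_0^{a-1})$ over a round. Hence, during the $i$-th round,
\[
\|r_n-v_n\|\le C(1-\lambda)^i+C(\epsilon+n_0^{a-1}),
\]
with constants independent of $\epsilon$. A round advances $t$ by $O(n_0^{a-1})$, so the number of rounds before $n_1$ tends to infinity. Thus $\|r_{n_1}-v_{n_1}\|$ and $\sum_{n<n_1}(c/n)\|r_n-v_n\|$ are both at most $C\epsilon+o(1)$. By Gronwall's inequality, so is $\|\nu_{n_1}-\nu^\circ(t_{n_1})\|$. For a small fixed $\epsilon\le\delta'$ and large $n_0$, time $n_1$ is therefore cold and $\|r_{n_1}-v_{n_1}\|\le\delta'$.

\noindent\textbf{After time $n_1$.} By \eqref{eq:critic}, $w_n=r_n-\bar v+M_n$ obeys the recursion of Lemma \ref{lem:stable} with $\epsilon_n=b_n^\top(v_n-\bar v+M_n)$, and $\|w_{n_1}\|\le3\delta'$. Suppose that the times $n_1,\dots,n$ are cold. Then $|\epsilon_k|\le4\delta'$ at these times, so $\|w_n\|\le\delta/4$ and $\|r_n-\bar v\|\le\delta$. It follows that
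\[
\|\nu_{n+1}-t_{n+1}\bar v\|\le\delta t_n+\delta c/n=\delta t_{n+1},
\]
so time $n+1$ is cold. Induction and Lemma \ref{lem:noise} complete the proof. With the exact critic, only the Gronwall step and this induction are needed. \qed
\end{proof}

\subsection{The Motion of the Agent}
For a frozen policy, let $\tau^A(x)$ be the expected hitting time of $A$ from $x$. Let $f^{B,A}(x)$ be the probability of hitting $B$ before $A$. In both definitions time zero counts. Let $S(x,h)$ be the set of states reachable from $x$ through edges lower than $h$.

\begin{lemma}\label{lem:hit}
Let $(t,\nu)$ be cold.
\begin{enumerate}
\item[(a)] If $o\in A\ne X$, then $\|\tau^A\|\le\Gamma\max_{z\notin A}e^{tD(z)}$.
\item[(b)] Let $h$ be an edge height, let $S=S(x,h)\ne X$, and let $f=f^{X\setminus S,\{x\}}$. Then $Pf(x)\le\Gamma e^{-t(h-H(x))}$, and $f\le\Gamma e^{-\gamma t/2}$ on $S$.
\item[(c)] Let $B\subseteq X\setminus X_0$ be nonempty, let $h(B)=\min_{z\in B}h(z)$, and let $f=f^{B,\{o\}}$. Then $Pf(o)\,e^{th(B)}\in[\Gamma^{-1},\Gamma]$.
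\end{enumerate}
\end{lemma}
\begin{proof}
For $f=f^{B,A}$ we have the usual capacity identity
\begin{equation}\label{eq:cap}
\tfrac12\sum_eq(e)\Delta f(e)^2=\sum_{x\in B}\pi(x)(1-Pf(x))=\sum_{x\in A}\pi(x)Pf(x).
\end{equation}
It does not need reversibility: the left side equals $\sum\pi f(f-Pf)$, the function $f-Pf$ vanishes outside $A\cup B$, and $\sum\pi(f-Pf)=0$. Suppose that $o\in A$ and $z\in B$. Then $|\Delta f|\ge1/N$ on some edge of a lowest simple path from $z$ to $o$, so \eqref{eq:cap} is at least $\Gamma^{-1}e^{-th(z)}$. This gives the lower bound in (c).

For $B=\{z\}$, the expected number of visits to $z$ before hitting $A$ is at most $1/(1-Pf(z))$. By the same lower bound this is at most $\Gamma e^{tD(z)}$. Summing over $z\notin A$ gives (a).

In (b), the middle term of \eqref{eq:cap} is at most the flow into $S$. This equals the flow out of $S$, which is at most $\Gamma e^{-th}$. The right side then bounds $Pf(x)$. The left side gives $|\Delta f(e)|\le\Gamma e^{-\gamma t/2}$ whenever $H(e)<h$, which bounds $f$ on $S$.

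Finally, $S(o,h(B))$ is disjoint from $B$, because reachability below a given height is symmetric. So (b) gives the upper bound in (c). \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
At a cold time the stationary reward falls short of $\eta^*$ by $\sum_eq(e)H(e)\le\Gamma e^{-\gamma t}$. Claim 1 follows from Lemma \ref{lem:track}.

For the other claims we modify the actor. At time $n_1$, reset $\nu_{n_1}$ to $t_{n_1}\bar v$ if it is not cold. From then on, clip $r_n$ to $\{r:\|r-\bar v\|\le\delta\}$ before the actor uses it. Nothing changes on the event of Lemma \ref{lem:track}, so $p(n_0)$ changes by at most $C\exp(-\lambda n_0^{2a-1})$. With the exact critic it does not change for large $n_0$. Now every time $n\ge n_1$ is cold. A subscript $n$ will refer to the policy frozen at time $n$. By Lemma \ref{lem:lip}, the functions $\tau_n$ and $f_n$ change by factors $1+O(1/n)$ in each step.

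Let $B=\{z:cD(z)\ge1\}$. Take $\epsilon\in(0,1)$ so small that $cD(z)<1-\epsilon$ for all $z\notin B$. Then take $\delta$ with $cC_0\delta\le\epsilon/2$ and $C_0\delta\le\gamma/4$. Since $g=\eta^*-H-\Delta\bar v$, a run succeeds exactly when the times with $H(e_n)>0$ have density zero.

\medskip\noindent\textbf{Step 1: almost every run that visits $B$ finitely often succeeds.}
Let $\tau_n=\tau_n^{X_0\cup B}$. By Lemma \ref{lem:hit}(a), $\|\tau_n\|\le Cn^{1-\epsilon/2}$. Outside $X_0\cup B$ we have $P\tau=\tau-1$. Stationarity gives $\sum_{x\in X_0}\pi(x)P\tau^{X_0}(x)=\pi(X\setminus X_0)$, so $P\tau\le\Gamma e^{-\gamma t}$ on $X_0$. At a state of $X_0$, the probability of choosing an edge of positive height obeys the same bound. Hence, whenever $x_n\notin B$,
\[
\E\Big[\frac{\tau_{n+1}(x_{n+1})}{n+1}+\frac{\mathbf 1\{H(e_n)>0\}}n\,\Big|\,\cF_n\Big]
\le\frac{\tau_n(x_n)}n+\frac{\Gamma e^{-\gamma t_n}}n+\frac C{n^{1+\epsilon/2}} .
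\]
The last two terms are summable. So the sum of $\mathbf 1\{H(e_n)>0\}/n$, from any fixed time until the next visit to $B$, is finite almost surely. Kronecker's lemma completes the step. If $cD^*<1$ then $B$ is empty, and Claim 2 follows.

\medskip\noindent\textbf{Step 2: the upper bound on $p(n_0)$.}
Define the times $m_j=2^jn_1$, the windows $I_j=[m_j,m_{j+1}]$, the values $T_j=t_{m_j}$, and the sets
\[
B_j=\{z:\ e^{T_jD(z)}>m_j^{1-\epsilon}\}.
\]
Up to constant factors, $m_j=n_0e^{T_j/c}$. For large $n_0$ we have $B_0=\emptyset$, $B_j\subseteq B$ for all $j$, and $B_j=B$ for all large $j$. Consider two events:
\begin{itemize}
\item $U_j$: the agent avoids $\{o\}\cup B_j$ throughout the second half of $I_j$;
\item $W_j$, for $j\ge1$: it visits $o$ during $I_{j-1}$, and afterwards visits $B_j$ by time $m_{j+1}$.
\end{itemize}
If none of these occurs, then by induction the agent visits $o$ and avoids $B_j$ in every window $I_j$. By Step 1 such a run succeeds almost surely.

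For $\tau_n=\tau_n^{\{o\}\cup B_j}$, both $\|\tau_n\|$ and the total variation of $\tau_n$ over $I_j$ are at most $Cm_j^{1-\epsilon/2}$. Apply optional stopping to $\tau_n(x_n)$. From any time in $I_j$, the conditional expected wait for $\{o\}\cup B_j$, truncated at $m_{j+1}$, is at most $Cm_j^{1-\epsilon/2}$. Repeated use of Markov's inequality gives
\begin{equation}\label{eq:U}
\Pr(U_j)\le C\exp(-\lambda m_j^{\epsilon/2}).
\end{equation}
If $B_j\neq\emptyset$, let $f_n=f_n^{B_j,\{o\}}$. For $n\in I_{j-1}\cup I_j$ and $x_n\notin B_j$,
\begin{equation}\label{eq:f}
\E[f_{n+1}(x_{n+1})\,|\,\cF_n]=\big(1+O(1/m_j)\big)\big(f_n(x_n)+\mathbf 1\{x_n=o\}P_nf_n(o)\big).
\end{equation}
Start at the first visit to $o$ in $I_{j-1}$, and stop on hitting $B_j$ or at time $m_{j+1}$. Lemma \ref{lem:hit}(c) gives $\Pr(W_j)\le Cm_j\Gamma e^{-T_jh(B_j)}$, with $\Gamma$ evaluated at $T_j$. Therefore
\[
\sum_j\Pr(W_j)\le C\sum_{z\in B}\ \sum_{j:\,z\in B_j}n_0\exp\big(-T_j(h(z)-1/c-C_0\delta)\big).
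\]
For $z\in B$ we have $h(z)-1/c\ge H(z)\ge\gamma$, so the inner sum decreases geometrically. Moreover, $z\in B_j$ forces
\[
T_j\ge\frac{(1-\epsilon)\log n_0}{D(z)-(1-\epsilon)/c}-C .
\]
The contribution of $z$ is thus at most $Cn_0^{-\beta_z}$, where
\[
\beta_z=\frac{(1-\epsilon)(h(z)-1/c-C_0\delta)}{D(z)-(1-\epsilon)/c}-1 .
\]
As $\epsilon,\delta\to0$, this tends to $cH(z)/(cD(z)-1)$, or to infinity if $cD(z)=1$. Together with \eqref{eq:U}, this proves $\limsup\log p(n_0)/\log n_0\le-\beta(c)$.

\medskip\noindent\textbf{Step 3: the lower bound on $p(n_0)$.}
Suppose that $cD^*>1$, and let $x$ attain the minimum in \eqref{eq:beta}. Fix $\omega>1/(D(x)-1/c)$ such that $\omega(D(z)-1/c)\ne1$ for all $z$. Choose $j$ with $T_j=\omega\log n_0+O(1)$. For small $\epsilon$ and large $n_0$,
\[
x\in B_j=\{z:\ \omega(D(z)-1/c)>1\}.
\]

We first show that a visit to $z\in B_j$ during $I_j$ leads to failure with conditional probability at least $\frac12$. The set $S=S(z,h(z))$ is disjoint from $X_0$, so a run that stays in $S$ fails. Apply optional stopping to $f_n^{X\setminus S,\{z\}}(x_n)$, which is zero at the visit and equals one on leaving $S$. By Lemma \ref{lem:hit}(b), the probability of ever leaving $S$ is at most
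\[
\sum_{n\ge m_j}\Big(e^{-t_n(D(z)-C_0\delta)}+\frac Cn\,e^{-\gamma t_n/4}\Big)
\le Cn_0^{1-\omega(D(z)-1/c-C_0\delta)}+Cn_0^{-\omega\gamma/4}.
\]
For small $\delta$ this inequality is valid and its right side tends to zero.

It remains to bound the probability of such a visit from below. Let $V$ count the visits to $o$ in the first half of $I_j$ that precede any visit to $B_j$ in that window. By Step 2, for small $\epsilon$ and $\delta$, the agent avoids $B_j$ throughout $I_j$ with probability tending to one. The function $\tau=\tau^{\{o\}\cup B_j}$ has drift $-1$ outside $\{o\}\cup B_j$. At $o$, Kac's formula gives $1+P\tau(o)\le1/\pi(o)\le\Gamma$. Optional stopping over the first half of $I_j$ yields
\[
(1-o(1))\,m_j/2\le C\Gamma\,\E[V]+Cm_j^{1-\epsilon/2},
\]
and hence $\E[V]\ge m_j/(C\Gamma)$.

Now use \eqref{eq:f} from time $m_j$. Stop on hitting $B_j$, on visiting $o$ in the second half of $I_j$, or at time $m_{j+1}$, whichever comes first. The stopped value of $f_n(x_n)$ is at most one, and it vanishes unless $B_j$ was hit or $U_j$ occurred. By Lemma \ref{lem:hit}(c),
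\[
\Pr(\text{$B_j$ is visited during $I_j$})+\Pr(U_j)\ \ge\ \frac{\E[V]\,e^{-T_jh(x)}}{C\Gamma}
\ \ge\ \frac1C\,n_0^{1-\omega(h(x)-1/c+2C_0\delta)} .
\]
The term $\Pr(U_j)$ is negligible by \eqref{eq:U}. Let $\delta\to0$, and then let $\omega$ decrease to $1/(D(x)-1/c)$. The exponent tends to $-cH(x)/(cD(x)-1)=-\beta(c)$, which proves Claim 3. \qed
\end{proof}

\subsection{Convergence of ABBE to a Myopic Policy}\label{sec:abbe}
Annealing needs unbounded policy parameters. ABBE confines them to a bounded set, and then the myopia of Lemma \ref{lem:myopic} can decide the outcome.

Let $X=\{1,\dots,5\}$, with two actions that lead to $x^-=\max(x-1,1)$ and $x^+=\min(x+1,5)$. Let $g(x)=-\epsilon x$ for $x\le4$ and $g(5)=1$. The actor moves right with probability $1/(1+e^{-\theta_x})$, where $\theta\in[-R,R]^5$. The critic has a single feature,
\[
\phi(x,s)=(1-s)\,x+s\,g(x),\qquad s\in[0,2].
\]

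\begin{mytheorem}\label{thm:abbe}
For every $R>0$ and all sufficiently small $\epsilon>0$, the following hold almost surely for Algorithm \ref{alg:abbe}, from any initial condition.
\begin{enumerate}
\item If the basis is frozen at $s=0$, then $\theta_n\to(R,R,R,R,R)$. This policy has $\eta\ge1-2e^{-R}$.
\item If the basis adapts, then $s_n\to1$, $r_n\to\frac12$, and $\theta_n\to(-R,-R,-R,R,R)$. This policy has $\eta\le e^{-R}$ and is not a local maximum of $\eta$ on $[-R,R]^5$.
\end{enumerate}
\end{mytheorem}
The example satisfies the assumptions of the convergence theorem for ABBE in \cite[Sect.~4.2]{DM}. The assertion there that the limit locally maximizes $\eta$ therefore needs a further hypothesis.

\begin{proof}
Every policy induces a birth and death chain, which is reversible. Let $\epsilon<1/5$. On the moves between $4$ and $5$ we have $|\Delta\phi|\ge1$ and $\Delta\phi\,\Delta g\ge1$. On all moves $|\Delta\phi|\le2$, and on the remaining moves $|\Delta g|\le\epsilon$. Stationary edge probabilities are bounded below in terms of $R$. Hence, for small $\epsilon$, the smooth function
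\[
r^*(\theta,s)=\frac{\cE(\phi,g)}{2\,\cE(\phi,\phi)}
\]
is positive on the compact parameter set.

\noindent\textbf{Boundedness.} Let $\chi_n$ indicate a move between $4$ and $5$ at time $n$. For large $n$ we have $|r_{n+1}|\le(1-\alpha_n^{(3)}\chi_n)|r_n|+C\alpha_n^{(3)}$. Also $\E[\chi_n|\cF_{n-4}]\ge\lambda$. The series $\sum_n\alpha_n^{(3)}(\chi_n-\E[\chi_n|\cF_{n-4}])$ is a sum of five $L^2$ bounded martingales, so it converges. Thus $\sum_{k=m}^n\alpha_k^{(3)}(\chi_k-\lambda)$ is almost surely bounded below, uniformly in $m\le n$. Iterating the inequality gives $\sup_n|r_n|<\infty$.

\noindent\textbf{Averaging.} While $|r_n|$ is below a fixed level, all parameters move by $O(\alpha_n^{(3)})$ per step. The chains are irreducible and depend smoothly on $\theta$ in a compact set, so their Poisson equations have bounded Lipschitz solutions. As in Lemma \ref{lem:noise}, each update before projection is then its step size times its stationary mean, plus a term of an almost surely convergent series.

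We use the following consequence for a scalar iterate and a point $y^*$ of its constraint interval. Suppose that, for every $\delta>0$, the mean update is eventually bounded below by a positive constant whenever the iterate is below $y^*-\delta$. Then the lower limit of the iterate is at least $y^*$. Indeed, below $y^*-\delta$ the projection eventually cannot decrease the iterate, and the step sizes are not summable, so every excursion there ends. The depth of a late excursion is at most one step plus the oscillation of the tail of the series, and both tend to zero. The symmetric statement holds for upper limits.

\noindent\textbf{The three iterates.} By Lemma \ref{lem:myopic}, the mean update of $r$ is $-\cE(\phi,\phi)(r-r^*)$. Since $r^*(\theta_n,s_n)$ moves by $o(\alpha_n^{(3)})$ per step, $r_n-r^*(\theta_n,s_n)\to0$.

Put $w=r^*\phi-g/2$, so that $\cE(w,\phi)=0$. At $r=r^*$ the mean update of $s$ is $F=-r^*\cE(w,\partial_s\phi)$. Since $(1-s)\partial_s\phi=g-\phi$ and $g=2r^*\phi-2w$,
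\[
(1-s)F=2r^*\cE(w,w).
\]
The functions $1$, $x$ and $g$ are linearly independent, so the right side is positive for all $\theta$ and all $s\ne1$. By compactness, an adapting basis satisfies $s_n\to1$, and then $r_n\to\frac12$.

The mean update of $\theta_x$ is $\pi(x)\mu(+|x)\mu(-|x)\,r\,(\phi(x^+,s)-\phi(x^-,s))$. At $r=r^*$ and $s=0$ it is positive for all $x$. At $r=r^*$ and $s=1$ it is negative for $x\le3$ and positive for $x\ge4$. This gives the two limits of $\theta_n$.

With $\rho=e^{-R}$, the two stationary distributions are proportional to $(\rho^4,\rho^3,\rho^2,\rho,1)$ and $(1,\rho,\rho^2,\rho^2,\rho)$. The bounds on $\eta$ follow. In the second case $\eta-g(1)$ has the sign of $\rho-5\epsilon\rho^2>0$. Increasing $\theta_1$ lowers the weight of state $1$ and preserves the ratios of the other weights, so it increases $\eta$. \qed
\end{proof}

\section{Examples}\label{sec:ex}
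The landscape can be computed by hand in two families of problems.

\subsection{Two Loops}
Let two states $A$ and $A'$ carry loops with rewards $1$ and $\kappa<1$. Let the rest of the graph be one directed cycle through both states, with arbitrary rewards of mean $m<\kappa$. Max-balancing gives every edge of this cycle the height $1-m$. Hence $H(A')=1-\kappa$ and $D^*=D(A')=\kappa-m$. The critical value of $c$ is $1/(\kappa-m)$, and above it
\[
\beta(c)=\frac{c(1-\kappa)}{c(\kappa-m)-1}.
\]
The barrier is set by the mean reward of the round trip, including the way back from $A$, which an optimal agent never takes. The critic charges for the journey as if it had to be repeated. By contrast, a policy that is greedy for the optimal differential value function leaves $A'$ at once.

\subsection{Mazes}
Suppose that every move can be undone and that rewards depend only on the state. The weights $g+\Delta(g/2)$ are then symmetric, and so max-balanced. Thus $\bar v=g/2$ up to a constant, and
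\[
H(x\to y)=\eta^*-\tfrac12\big(g(x)+g(y)\big).
\]
The landscape is the reward itself, averaged over each move. For the corridor of Section \ref{sec:abbe} we get $H(1)=1+\epsilon$, $h(1)=1+7\epsilon/2$, and $D^*=5\epsilon/2$. On this problem, NBE with $c<2/(5\epsilon)$ collects the optimal average reward except with probability $C\exp(-\lambda n_0^{2a-1})$, although its critic has the same myopic target as that of ABBE.

\section{Discussion}\label{sec:disc}
We have determined what the squared TD critic teaches an actor in two settings. With a natural gradient actor it anneals a deterministic MDP, and the stationary reward of the policy becomes optimal for every $c$. The chance that the agent collects this reward is governed by the max-balanced landscape. With the bounded actor of ABBE, a better fit of the critic's objective can give a far worse policy. The choice of error criterion for adapting a basis therefore affects the policy that is learned, and not only the quality of the approximation.

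Theorem \ref{thm:main} is asymptotic in $n_0$, and it needs deterministic transitions and a complete basis. At $cD^*=1$ it shows that $p(n_0)$ decays faster than any power, but it does not decide whether the exact critic can fail. It also remains open which incomplete bases preserve the annealing property.

\end{document}
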